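# Volume Hypothesis on a Budget: The Optimal Error of Random Search over All Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that fits its training set can be found by gradient descent, or by *Guess-and-Check* (G&C), which samples from a prior until a draw fits. Recent work separates the two on a mixture of two Gaussians with margin $\gamma$ in dimension $d$. With $m$ examples, G&C has error $\Theta(1/(\gamma^2m))$, while gradient descent has error $e^{-\Theta(\gamma^2d)}$. That result concerns a single prior, the uniform distribution over halfspaces.

We determine the best error attainable by any prior over any family of classifiers. If G&C may make $T$ draws and $H=\min\{d,\log T\}$, this error is

$$\Theta\left(\frac1m+\frac{\log(\gamma^4mH)}{\gamma^4mH}\right)$$

once $\log T\gtrsim\log(\gamma^2m)/\gamma^2$. Below this scale, no prior finds an interpolator. The uniform prior is therefore optimal at the smallest useful budget, and longer searches can gain a factor of up to $1/\gamma^2$, but no more. We also find the exact limit law of the error under the uniform prior, and extend the $\Omega(1/(\gamma^2m))$ bound to ReLU networks.

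## 1 Introduction

An over-parameterized model has many ways to fit a sample, and only some of them predict well. One account of why training finds a good one credits the optimizer. Another, the *volume hypothesis*, holds that good solutions already make up most of the interpolators. The second account can be tested by replacing the optimizer with rejection sampling, a procedure known as Guess-and-Check (Chiang et al., 2023).

Anonymous (2026) carried out this test for a mixture of two Gaussians. For a uniformly random interpolating halfspace they proved that, with probability at least $2/3$,

$$\frac{e^{-40}}{128\sqrt{21}}\cdot\frac1{\gamma^2m}\;\le\;\text{error}\;\le\;\frac{63}{\gamma^2m},\tag{1}$$

provided $\gamma\le1$, $1024/\gamma^2<m<d$ and $\gamma^2d>32\log(32m)$. They also showed that gradient descent does exponentially better.

The volume hypothesis, however, attributes generalization to the architecture and the prior, and (1) fixes both. This leaves a natural question: how well can random search do when the architecture and the prior are chosen as favorably as possible?

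**Our Contribution** We answer this question in the same model, up to constant factors. The answer depends on the number of draws. We prove a lower bound for every prior over measurable classifiers, with no symmetry or regularity assumption. We match it at every budget above the interpolation scale with a rotation-invariant prior. In particular, the rate in (1) can be beaten, and we determine how long a search each improvement requires.

We then return to standard priors. For uniform halfspaces we replace the constants in (1) by an exact limit law. For Gaussian ReLU networks we prove the lower bound $\Omega(1/(\gamma^2m))$. None of our results needs $m<d$.

**Related Work** The closest work is Anonymous (2026). We borrow from it the use of Šidák's inequality to bound the interpolation probability, and the observation that the search rarely passes a very accurate draw.

Two other papers study the uniform prior. Theisen et al. (2021) obtain a Gamma law for exactly equicorrelated data. Chen & El Alaoui (2026) prove a large deviation principle for Gaussian mixtures with $m/d<1$ and $\gamma^2d$ held fixed. Letting $\gamma^2d\to\infty$ afterwards, they extract the value $1/(\gamma^2m)$. Our limit law holds for the mixture itself, under joint limits.

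For networks, Buzaglo et al. (2024) and Madhow & Wang (2026) prove upper bounds for random interpolators, and Peleg & Hein (2024) compare them with SGD empirically. Alexander et al. (2025) and Burla & Livni (2026) exhibit failures of G&C in matrix factorization and in convex optimization. These works do not optimize over the prior.

Our lower bound adapts the fingerprinting method (Bun et al., 2014; Kamath et al., 2019), which Livni (2023) used to bound the information a learner retains. Feldman et al. (2025) show, for a Gaussian cluster problem, that memorized information trades off inversely with sample size. Our trade-off has a similar shape, but it counts only the examples that change the output, and this ties it to the test error. Applying isoperimetry to the partition induced by a stable algorithm follows Hopkins et al. (2024).

## 2 Setup

Let $\mu\in\mathbb R^d$ have norm $\gamma\in(0,1]$, where $d\ge4$. An example is a uniform label $y\in\{\pm1\}$ together with

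$$x=yz,\qquad z=\mu+n/\sqrt d,\qquad n\sim\mathcal N(0,I_d),$$

where $n$ is independent of $y$. A sample $S$ consists of $m$ independent examples. A classifier is any measurable $h:\mathbb R^d\to\{\pm1\}$, and its error is $L(h)=\Pr[h(x)\ne y]$.

### 2.1 Guess-and-Check (G&C)

A *prior* $P$ is a distribution over a jointly measurable family of classifiers. It may depend on $m,d,\gamma$ and the budget, but not on $S$ or on the direction of $\mu$. It is *rotation invariant* if composing with an orthogonal map of the input preserves it.

Given a budget $T\in\mathbb N\cup\{\infty\}$, G&C draws $h_1,h_2,\dots$ independently from $P$. Let $\tau$ be the first index at which a draw labels all of $S$ correctly. If $\tau$ is finite and at most $T$, the search *succeeds* and returns $\hat h=h_\tau$. Otherwise we set $L(\hat h)=1$. We write $p(S)$ for the probability that one draw interpolates $S$.

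### 2.2 Gradient Descent (GD)

The comparator is GD on the logistic loss over linear classifiers. When $1/\gamma^2<m<d$ and $\gamma^2d\ge16\log(4m)$, it reaches expected error at most $4e^{-\gamma^2d/1152}$ (Anonymous, 2026, Theorem 5). We use this only for comparison.

## 3 Theoretical Analysis

We first give the optimal rate over all priors, and then treat two standard priors. Formal statements and proofs are in Appendix A. Throughout, write

$$H_0=\frac{\log(\gamma^2m)}{\gamma^2},\qquad R(H)=\frac1m+\frac{\log(\gamma^4mH)}{\gamma^4mH}.\tag{2}$$

### 3.1 Optimal Rate for Rejection Sampling

**Theorem 1 (Informal).** Let $\gamma^2m\gtrsim1$, $\gamma^2d\gtrsim\log m$ and $\log T\gtrsim H_0$, and put $H=\min\{d,\log T\}$. Some prior achieves $L(\hat h)=O(R(H))$ for every direction of $\mu$. Every prior has $L(\hat h)=\Omega(R(H))$ for most directions. Both statements hold with probability $0.99$. If $\log T\ll H_0$, every prior fails to interpolate for most directions.

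| Regime | Best error over all priors |
|---|---|
| $\log T\ll H_0$ | no interpolator is found |
| $H=CH_0$, with $C$ a large constant | $1/(\gamma^2m)$ |
| $H_0\ll H\ll\gamma^{-4}\log m$ | $\log(\gamma^4mH)/(\gamma^4mH)$ |
| $H\gtrsim\gamma^{-4}\log m$ | $1/m$ |

The restriction to most directions is necessary, because a prior may happen to sit on $\mu$. For rotation-invariant priors the lower bounds hold in every direction.

The intuition for the rate is as follows. A prior can demand margin $s$ on a $k/m$ fraction of the inputs, which affects about $k$ training points. Meeting this demand takes $e^{\Theta(ks^2)}$ draws and pulls the output toward $\mu$. The demand may itself cost $k/m$ in error. Balancing these effects gives $R(H)$, and the lower bound shows that no other mechanism does better.

### 3.2 Linear and ReLU Priors

**Theorem 2 (Informal).** Let $P$ be uniform over halfspaces and let $T=\infty$. If $\gamma^2m\to\infty$ and $\gamma^2d\ge32\log m$, then $mL(\hat h)$ behaves as a Gamma variable with shape

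$$\kappa=\Big(\gamma^2-\frac{2\log(\gamma^2m)}d\Big)^{-1}.$$

In particular, $\gamma^2mL(\hat h)\to1$ in probability when $\gamma\to0$ and $\gamma^2d\gg\log m$.

Theorem 1 also turns a bound on the length of the search into a lower bound on the error. Gaussian networks interpolate within $e^{O(H_0)}$ draws, which gives the next result.

**Theorem 3 (Informal).** For any fixed bias-free, fully connected ReLU architecture with Gaussian weights, G&C has error $\Omega(1/(\gamma^2m))$. With one hidden layer and $m\ge\gamma^{-3}$, the constant does not depend on the width.

## 4 Discussion

The gap between (1) and GD has two parts. A factor of up to $1/\gamma^2$ is due to the prior, and a better prior recovers it at the price of a much longer search. The rest is due to rejection sampling itself. Even with unlimited draws the optimal error is $R(d)\ge1/m$, whereas the error of GD decays exponentially in $\gamma^2d$.

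Our optimal prior is tailored to $m,d,\gamma,T$, and we have not optimized its constants. We do not know whether a prior over halfspaces alone can beat $1/(\gamma^2m)$. For ReLU networks, a union bound over the draws gives error $O(H_0/m)$, so Theorem 3 leaves a logarithmic gap.

## References

Y. Alexander, Y. Slutzky, Y. Ran-Milo, N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. *NeurIPS*, 2025.

Anonymous. Volume hypothesis or algorithmic bias: Margin can separate gradient descent from random search. Submitted to ICLR 2027, 2026.

D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

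G. Buzaglo et al. How uniform random weights induce non-uniform bias. *ICML*, 2024.

A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469, 2026.

P. Chiang et al. Loss landscapes are all you need. *ICLR*, 2023.

V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.

B. Gärtner, E. Welzl. A simple sampling lemma. *Discrete Comput. Geom.* 25, 2001.

R. D. Gordon. Values of Mills' ratio of area to bounding ordinate. *Ann. Math. Statist.* 12, 1941.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

R. Livni. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.

S. Madhow, Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.

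A. Peleg, M. Hein. Bias of stochastic gradient descent or the architecture. *ICML*, 2024.

H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62, 1967.

M. Talagrand. *Mean Field Models for Spin Glasses*. Springer, 2011.

R. Theisen, J. Klusowski, M. Mahoney. Good classifiers are abundant in the interpolating regime. *AISTATS*, 2021.

## A Proofs for the Gaussian Model

We start with the tools shared by the proofs. Let $\phi,\Phi$ be the standard normal density and CDF, and let $\bar\Phi=1-\Phi$. We use $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and the bounds of Gordon (1941),

$$x\le\phi(x)/\bar\Phi(x)\le x+1/x\qquad(x>0).\tag{3}$$

These imply

$$\log(1/\bar\Phi(b))\le b^2-\tfrac12\qquad(b\ge3).\tag{4}$$

Gaussian concentration states that an $M$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Mx$ with probability at most $e^{-x^2/2}$. We also use $\Pr[\chi_d^2>4d]\le e^{-3d/4}$. By Gaussian and chi-square tail bounds, there is an absolute $c'>0$ such that, with probability at least $1-3me^{-c'\gamma^2d}$,

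$$\langle\mu,z_i\rangle\ge\gamma^2/2\quad\text{and}\quad\tfrac12\le\|z_i\|^2\le9\qquad\text{for all }i\le m.\tag{5}$$

For $\|u\|\le1$ and any event $E$,

$$\big|\mathbb E[\langle n,u\rangle\mathbf 1_E]\big|\le\phi\big(\bar\Phi^{-1}(\Pr E)\big),\tag{6}$$

since a halfspace is extremal among events of a given probability.

Put $\nu=\sqrt d\,\mu$. Let $\sigma$ be the uniform probability measure on the sphere $\Sigma$ of radius $\gamma\sqrt d$. This sphere has Ricci curvature $(d-2)/(\gamma^2d)\ge1/\beta^2$, where $\beta=\sqrt2\gamma$. The isoperimetric inequality of Bakry & Ledoux (1996) therefore gives, for every Borel $A\subset\Sigma$ and its open geodesic $r$-neighborhood $A^r$,

$$\sigma(A^r)\ge\Phi\big(\Phi^{-1}(\sigma(A))+r/\beta\big).\tag{7}$$

For a classifier $h$, regard its error as a function $L_\nu(h)$ of $\nu\in\mathbb R^d$. Define its *score* by $Q_h(\nu)=\bar\Phi^{-1}(L_\nu(h))$. The Lipschitz property below is familiar from randomized smoothing (Salman et al., 2019).

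**Lemma 1.** For every classifier $h$ and every $b>0$:

1. $Q_h$ is smooth, odd and $1$-Lipschitz.
2. $\sigma(Q_h\ge b)\le\bar\Phi(b/\beta)$.
3. If $f\ge0$ is Lipschitz on $\Sigma$ and vanishes where $Q_h<b$, then $\int\|\nabla f\|\,d\sigma\ge\frac b{2\gamma^2}\int f\,d\sigma$.

*Proof.* Negating $\nu$ amounts to flipping the label, so $L_{-\nu}=1-L_\nu$. The two data distributions are mutually absolutely continuous, so $0<L_\nu<1$. Differentiating the Gaussian density gives $\nabla L_\nu=\mathbb E[n\mathbf 1_{h(x)\ne y}]$. By (6) its norm is at most $\phi(Q_h)$. This proves part 1.

The $b$-neighborhood of $\{Q_h\ge b\}$ lies in $\{Q_h>0\}$, which has measure at most $1/2$. Part 2 follows from (7).

For part 3, each level set $\{f>s\}$ with $s>0$ has measure $p\le\bar\Phi(b/\beta)$. By (7) and (3), its boundary measure is at least $\phi(\bar\Phi^{-1}(p))/\beta\ge pb/\beta^2$. Integrate over $s$ and use the co-area inequality. ∎

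**Lemma 2.** Let $\gamma^2m\ge e$ and $a=\sqrt{18\log(\gamma^2m)}$. Let $g$ be a standard Gaussian vector, and let $v_1,\dots,v_N$ have norm at most $3$. For every $g_0$,

$$\Pr\big[|\langle g-g_0,v_i\rangle|<a\text{ for all }i\big]\ge\exp\Big(-\frac{\|g_0\|^2}2-\frac{2N}{\gamma^2m}\Big).$$

*Proof.* Shifting a symmetric set by $g_0$ multiplies its Gaussian measure by at least $e^{-\|g_0\|^2/2}$, because $\cosh\ge1$. By Šidák (1967), an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Each slab here has measure at least $1-1/(\gamma^2m)\ge e^{-2/(\gamma^2m)}$. ∎

### A.1 Proof of Theorem 1

The formal version of Theorem 1 is the following.

**Theorem 4.** For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, with the following property. Let $\gamma^2m\ge C$ and $H=\max\{H_0,\min\{d,\log T\}\}$.

**(a)** If $\gamma^2d\ge C\log m$ and $\log T\ge CH_0$, there is a rotation-invariant prior such that, for every $\mu$ of norm $\gamma$, G&C succeeds and $L(\hat h)\le CR(H)$ with probability at least $1-\delta$.

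**(b)** For every prior, if $\mu$ has a uniformly random direction, then $\Pr[L(\hat h)\le cR(H)]\le\delta$.

**(c)** For every prior, if $\mu$ has a uniformly random direction, then G&C succeeds with probability at most $2Te^{-H_0/8}$.

For rotation-invariant priors, (b) and (c) hold for every fixed $\mu$.

The last assertion follows from (b) and (c), since for such priors the probabilities do not depend on the direction of $\mu$. Write $\rho=\gamma^4mH$, so that $R(H)=1/m+(\log\rho)/\rho$ and $\rho\ge\gamma^2m\ge e$.

The draws are independent of $(\mu,S)$. It therefore suffices to prove (b) and (c) for a fixed list $(h_t)_{t\le T}$, with $\nu\sim\sigma$. We abbreviate $Q_t=Q_{h_t}(\nu)$.

#### Overview with a suboptimal rate

Part (c) needs only the rarity of accurate classifiers. Take $\epsilon=(\gamma^2m)^{-1/2}=\bar\Phi(b)$. For $C\ge10^6$ we have $b\ge3$, so (4) gives $b^2\ge\frac12\log(\gamma^2m)$. By Lemma 1, a fixed classifier interpolates with probability at most

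$$\bar\Phi(b/\beta)+e^{-m\epsilon}\le e^{-H_0/8}+e^{-H_0}.$$

A union bound over the list proves (c).

We next prove the $1/m$ term of (b):

$$\Pr\big[L(\hat h)\le c_1/m\big]\le\delta,\qquad c_1=(\delta/8)(\delta/2)^{11}.\tag{8}$$

Let $\epsilon=c_1/m=\bar\Phi(b)$ and $\epsilon'=\delta/(8m)=\bar\Phi(b')$, so that $b>b'\ge1$. Put $r=(b-b')/2$ and

$$A_t=\{\nu\in\Sigma:\ Q_t\ge b,\text{ and }Q_s<b'\text{ for all }s<t\}.$$

Suppose $\nu\notin\bigcup_tA_t$. If no score reaches $b'$, then $L(\hat h)>\epsilon$. Otherwise the first draw with score at least $b'$ has score below $b$. That draw interpolates with probability at least $1-m\epsilon'$. When it does, the search stops no later, and again $L(\hat h)>\epsilon$.

It remains to bound $\sigma(\bigcup_tA_t)$. For $s<t$, the function $Q_s$ is at least $b$ on $A_s$ and below $b'$ on $A_t$. Hence the neighborhoods $A_t^r$ are disjoint. Since $\sigma(A_t)\le\bar\Phi(b/\beta)$ and $r\le b/2$, inequalities (7) and (3) give

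$$\sigma(A_t^r)\ge e^{(br-r^2/2)/\beta^2}\sigma(A_t)\ge e^{3br/8}\sigma(A_t).$$

Also by (3), $\log(\epsilon'/\epsilon)\le2b(b-b')=4br$. Summing over $t$ gives $\sigma(\bigcup_tA_t)\le(\epsilon/\epsilon')^{3/32}\le\delta/2$. This proves (8).

This argument cannot go beyond $1/m$, because draws with larger error are often rejected. For the full rate we will need to measure how individual examples move the output. We first show that such influence can be exploited.

#### Upper bound

We prove (a). Here $H=\min\{d,\log T\}\ge CH_0$. Set

$$K=\frac6\delta,\qquad k=\max\Big\{K,\ 10^{10}K^3\frac{\log\rho}{\gamma^4H}\Big\},\qquad s=\sqrt{\frac H{1000Kk}}.$$

We take $C$ large in terms of $K$. Since $\log\rho=\log(\gamma^2m)+\log(\gamma^2H)$, we have $(\log\rho)/(\gamma^2H)\le(1+\log C)/C$. Thus $k\gamma^2\le K$ and $4k\le m$.

**The prior.** For a fixed set $G\subset[0,\infty)$, draw $g\sim\mathcal N(0,I_d)$ and use the classifier

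$$h_g(x)=\operatorname{sign}\big(\langle g,x\rangle+s\mathbf 1[\|x\|\in G]\big).$$

This prior is rotation invariant. We choose $G$ at random and bound the overall failure probability by $\delta$. Some fixed $G$ then works for one $\mu$, and hence for all $\mu$.

Split $[0,\infty)$ into $\lceil Km^2\rceil$ intervals of equal probability under the law of $\|x\|$. Put each interval in $G$ independently with probability $4k/m$. By Markov's inequality, except with probability $1/K$,

$$\Pr_x[\|x\|\in G]\le4Kk/m.\tag{9}$$

We can generate $G$ from i.i.d. Bernoulli$(4k/m)$ coins $B_1,\dots,B_m$ that are independent of $S$. An interval containing a sample norm takes the coin of its first sample point, and the other intervals take fresh coins. This $G$ has the required law and is independent of $S$. Except with probability $1/K$ the sample norms lie in distinct intervals, and then $B_i=\mathbf 1[\|x_i\|\in G]$ for all $i$.

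Let $J=\{i:B_i=1,\ y_i=-1\}$. This set is independent of $(z_i)$, and its size is binomial with mean $2k$. By Chebyshev's inequality, $k\le|J|\le3k$ except with probability $2/K$. Up to null sets, $h_g$ interpolates exactly when

$$\langle g,z_i\rangle>s\quad(i\in J),\qquad\langle g,z_i\rangle>-sB_i\quad(i\notin J).\tag{10}$$

**Conditions on the sample.** Let $v=\sum_{i\in J}z_i$. Given $J$ with $k\le|J|\le3k$, we claim that except with probability $1/K$, (5) holds and

$$\|v\|\le7\sqrt{Kk},\qquad\langle v,z_i\rangle\ge\tfrac12\mathbf 1[i\in J]-\gamma\sqrt k\quad\text{for all }i.\tag{11}$$

Indeed, $\|v\|\le|J|\gamma+2\sqrt{|J|}\le7\sqrt{Kk}$ except with probability $e^{-3d/4}$. Now let $v_i=\sum_{l\in J\setminus\{i\}}z_l$, which is independent of $z_i$. The bound on $\|v\|$ and (5) imply $\langle v_i,\mu\rangle\ge0$ and $\|v_i\|\le10\sqrt{Kk}$. Given any such $v_i$,

$$\Pr\big[\langle v_i,z_i\rangle<-\gamma\sqrt k\big]\le e^{-\gamma^2d/(200K)}.$$

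The claim follows from a union bound, since $\gamma^2d\ge C\log m$ and $\|z_i\|^2\ge1/2$. Fix $S$ and $G$ with all the properties above.

**The interpolation probability.** Let $e^{-\Lambda(r)}$ be the probability of (10) when the threshold on $J$ is changed from $s$ to $r$, and the other thresholds are kept. Then $p(S)=e^{-\Lambda(s)}$. The function $\Lambda$ is finite by (5). It is convex because Gaussian measure is log-concave.

Lemma 2 with $g_0=2a\mu/\gamma^2$ gives $\Lambda(0)\le38H_0$. Next take

$$g_0=2sv+(2a+4s\gamma\sqrt k)\,\mu/\gamma^2.$$

By (5) and (11), $\langle g_0,z_i\rangle\ge s\mathbf 1[i\in J]+a$ and $\|g_0\|\le18s\sqrt{Kk}+2a/\gamma$. Lemma 2 now gives

$$\Lambda(s)\le324Kks^2+74H_0\le H/2.\tag{12}$$

In the other direction, (10) forces $\langle g,v\rangle>ks$, so $\Lambda(s)\ge ks^2/(98K)$. For large $C$ we also have $\Lambda(0)\le ks^2/(196K)$. Convexity then yields

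$$\Lambda(s+r)\ge\Lambda(s)+r\Delta\quad(r\ge0),\qquad\Delta:=\frac{ks}{196K}.\tag{13}$$

Our choice of $k$ and $s$ ensures $\gamma^4\Delta^2\ge128\log\rho$.

**The error of the accepted draw.** Let $\mathcal I$ be the set of $g$ satisfying (10), and let $\alpha=\Delta/4$. A Gaussian change of measure, followed by (5) and (13), gives

$$\mathbb E\big[e^{-\alpha\langle g,\mu\rangle}\mid g\in\mathcal I\big]=e^{\alpha^2\gamma^2/2}\,\frac{\Pr[g-\alpha\mu\in\mathcal I]}{\Pr[g\in\mathcal I]}\le e^{\alpha^2\gamma^2/2-\alpha\gamma^2\Delta/2}.$$

By Markov's inequality,

$$\Pr\big[\langle g,\mu\rangle\le\gamma^2\Delta/4\mid g\in\mathcal I\big]\le e^{-\gamma^2\Delta^2/32}\le\rho^{-4}.$$

Since $H\le d$ and $H\le\log T$, (12) also gives

$$\Pr\big[\|g\|>2\sqrt d\mid g\in\mathcal I\big]\le e^{-d/4},\qquad\Pr[\tau>T]\le\exp(-e^{H/2}).$$

These three probabilities sum to at most $1/K$ for large $C$. Outside the three events, the halfspace defined by the accepted $g$ has error

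$$\bar\Phi\big(\sqrt d\langle g,\mu\rangle/\|g\|\big)\le\bar\Phi(\gamma^2\Delta/8)\le1/\rho.$$

The classifier $h_g$ differs from this halfspace only when $\|x\|\in G$. By (9), $L(\hat h)\le1/\rho+4Kk/m\le CR(H)$. The excluded events have total probability at most $6/K=\delta$, which proves (a).

#### Lower bound

We return to a fixed list, and extend the sample to an infinite stream that is i.i.d. given $\nu$. Let $\tau_j$ be the first index in the list that fits the first $j$ examples. If there is none, set $\tau_j=\infty$ and $Q_\infty=-\infty$.

The next lemma says that an output which seldom changes cannot have a high score. Its proof is in Section A.1.1.

**Lemma 3.** Let $b\ge3$, $\epsilon=\bar\Phi(b)$ and $w>0$. Define $a_j=\Pr[\tau_j\ne\tau_{j-1},\ Q_{\tau_j}>b]$. If $a_j\le2\epsilon$, then

$$\frac b{2\gamma^2}\Pr[Q_{\tau_j}\ge b+w]\le\frac1w+4\sqrt{j\epsilon H}+5bj\epsilon.$$

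Set $c_0=(\delta/150)^2$ and $\epsilon=c_0(\log\rho)/\rho=\bar\Phi(b)$. Then $b\ge3$, and (4) gives $b^2\ge\frac12\log\rho$. If $\epsilon<1/m$, then $R(H)\le2/(c_0m)$ and (b) follows from (8). So assume $\epsilon\ge1/m$, in which case $R(H)\le2\epsilon/c_0$.

**Choosing the sample size.** The index changes at step $j$ only if the current classifier errs on example $j$. Hence $\Pr[\tau_j\ne\tau_{j-1},\ Q_{\tau_{j-1}}>b]\le\epsilon$, and so

$$a_j\le\Pr[Q_{\tau_j}>b]-\Pr[Q_{\tau_{j-1}}>b]+\epsilon.$$

Sum this over $m<j\le m+\lceil1/\epsilon\rceil$. The sum telescopes, so some $j$ in this range has $a_j\le2\epsilon$. Note that $j\le2m$.

A classifier with error at most $\epsilon$ fits the $j-m$ extra examples with probability at least $(1-\epsilon)^{\lceil1/\epsilon\rceil}\ge1/3$. Thus $\Pr[Q_{\tau_m}\ge b+w]\le3\Pr[Q_{\tau_j}\ge b+w]$, and Lemma 3 gives

$$\Pr[Q_{\tau_m}\ge b+w]\le\frac{6\gamma^2}{bw}+\frac{34\sqrt{\rho\epsilon}}b+60\gamma^2m\epsilon.\tag{14}$$

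**Bounding the three terms.** Take $w=18/(\delta b)$, so the first term is at most $\delta/3$. The second is at most $34\sqrt{2c_0}\le\delta/3$. Since $H\ge H_0$, we have $\log\rho\le2\gamma^2H$, so the third is at most $120c_0\le\delta/3$.

Finally, (3) gives $\bar\Phi(b+w)\ge\epsilon e^{-2bw-w^2}\ge\epsilon e^{-72/\delta^2}$. Therefore $\Pr[L(\hat h)\le\epsilon e^{-72/\delta^2}]\le\delta$. This proves (b) and completes the proof of Theorem 4. ∎

#### A.1.1 Proof of Lemma 3

Write $\tau=\tau_j$. Let $\chi$ equal $0$ below $b$, equal $1$ above $b+w$, and be linear in between. Apply part 3 of Lemma 1 to each function

$$f_t(\nu)=\chi(Q_t)\,{\Pr}_\nu[\tau=t].$$

The spherical gradient is no longer than the Euclidean one, and $Q_t$ is $1$-Lipschitz. Summing over $t$ therefore gives

$$\frac b{2\gamma^2}\Pr[Q_\tau\ge b+w]\le\frac1w+D,\qquad D:=\int\sum_t\mathbf 1[Q_t>b]\,\big\|\nabla{\Pr}_\nu[\tau=t]\big\|\,d\sigma.\tag{15}$$

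Differentiating the density of the sample gives $\nabla\Pr_\nu[\tau=t]=\mathbb E_\nu[\mathbf 1_{\tau=t}\sum_{i\le j}n_i]$. Let $u_t=u_t(\nu)$ be the unit vector in this direction. Set $u_t=0$ if the gradient vanishes, if $Q_t\le b$, or if $t=\infty$. Then

$$D=\sum_{i\le j}\mathbb E\langle n_i,u_\tau\rangle.$$

Let $\tau^{(i)}$ be the index selected when example $i$ is left out. Given $\nu$, it is independent of that example, so $\mathbb E\langle n_i,u_{\tau^{(i)}}\rangle=0$. Subtracting this and cancelling the event $\tau^{(i)}=\tau$, we obtain $D=D_1+D_2$, where

$$D_1=-\sum_{i\le j}\mathbb E\big[\mathbf 1_{\tau^{(i)}\ne\tau}\langle n_i,u_{\tau^{(i)}}\rangle\big],\qquad D_2=\sum_{i\le j}\mathbb E\big[\mathbf 1_{\tau^{(i)}\ne\tau}\langle n_i,u_\tau\rangle\big].$$

**The rejected classifier.** Condition on $\nu$ and on all examples other than $i$. Only the case $Q_{\tau^{(i)}}>b$ contributes to $D_1$. In that case, $\tau^{(i)}\ne\tau$ exactly when $h_{\tau^{(i)}}$ errs on example $i$, which has probability at most $\epsilon$. By (6) and (3),

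$$D_1\le j\phi(b)\le2bj\epsilon.$$

**The accepted classifier.** Let $J^*=\{i\le j:\tau^{(i)}\ne\tau\}$ if $Q_\tau>b$, and let $J^*=\emptyset$ otherwise. By exchangeability, as in the sampling lemma of Gärtner & Welzl (2001), $\mathbb E|J^*|=ja_j\le2j\epsilon$.

For a fixed nonempty $J\subset[j]$, define

$$Y_J=\Big(\sup_t\Big\langle|J|^{-1/2}\sum_{i\in J}n_i,\ u_t\Big\rangle-\sqrt{2H}\Big)_+,$$

and put $Y_\emptyset=0$. Given $\nu$, the supremum is a $1$-Lipschitz function of a standard Gaussian vector. Its mean is at most $\min\{\sqrt{2\log T},\sqrt d\}\le\sqrt{2H}$. Hence $\Pr[Y_J^2/2>x]\le e^{-x}$ for $x\ge0$.

Let $\Xi=\max_J\big(Y_J^2/2-|J|\log(1/\epsilon)\big)$. A union bound gives

$$\Pr[\Xi>x]\le e^{-x}\sum_J\epsilon^{|J|}\le e^{j\epsilon-x},$$

so $\mathbb E\,\Xi\le j\epsilon+1$. Using (4),

$$\mathbb EY_{J^*}^2\le2(j\epsilon+1)+4j\epsilon\log(1/\epsilon)\le2+4j\epsilon b^2.$$

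By Cauchy–Schwarz and $H\ge1$,

$$D_2\le\mathbb E\Big[\sqrt{|J^*|}\big(\sqrt{2H}+Y_{J^*}\big)\Big]\le\sqrt{2j\epsilon}\big(\sqrt{2H}+\sqrt2+2b\sqrt{j\epsilon}\big)\le4\sqrt{j\epsilon H}+3bj\epsilon.$$

Substituting the bounds on $D_1$ and $D_2$ into (15) proves the lemma. ∎

### A.2 Proof of Theorem 2

**Theorem 5.** Let $h=\operatorname{sign}\langle\theta,\cdot\rangle$ with $\theta$ uniform on $\mathbb S^{d-1}$, and let $T=\infty$. Consider any sequence of parameters with $\gamma^2m\to\infty$ and $\gamma^2d\ge32\log m$, and define $\kappa$ as in Theorem 2.

- If $\kappa\to\infty$, then $mL(\hat h)/\kappa\to1$ in probability.
- If $\kappa\to\kappa_0<\infty$, then $mL(\hat h)$ converges in distribution to the Gamma law with shape $\kappa_0$ and scale $1$.

Put $\lambda=\gamma\sqrt d$, and note that $1\le\gamma^{-2}\le\kappa\le\frac{16}{15}\gamma^{-2}$. Let $U=mL(h)/\kappa$. The event $U=u$ is the slice of the sphere on which

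$$\langle\theta,\nu\rangle=q(u):=\bar\Phi^{-1}(\kappa u/m).$$

Uniformly for $u$ in compact subsets of $(0,\infty)$, we have $q(u)^2\sim2\log(\gamma^2m)$. The latter quantity is at most $\lambda^2/16$.

Let $f$ be the prior density of $U$, and let $Z(u)$ be the fraction of the slice that interpolates $S$. Given $S$, the value of $U$ at the output has density proportional to

$$W(u)=f(u)Z(u)/f(1).$$

Clearly $\mathbb EZ(u)\le e^{-\kappa u}$. We show that this bound is typically attained by adding the examples one at a time, as is customary for perceptron models (Talagrand, 2011).

**Lemma 4.** For each fixed $u>0$, $\kappa^{-1}\log Z(u)\to-u$ in probability.

*Proof.* Put $q=q(u)$, $\epsilon=\kappa u/m$ and $B=\kappa(u+1)$. Let $P_0$ be uniform on the slice. Let $Z_i$ be the $P_0$-probability of fitting the first $i$ examples, and let $P_i$ be $P_0$ conditioned on fitting them.

If $Z_{i-1}\ge e^{-B}$, let $\xi_i$ be the $P_{i-1}$-probability of erring on example $i$. Otherwise let $\xi_i=\epsilon$. In both cases $\xi_i$ has conditional mean $\epsilon$ given the earlier examples.

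Suppose $Z_{i-1}\ge e^{-B}$, and consider the seminorm $N(v)=(\mathbb E_{P_{i-1}}|\langle\theta,v\rangle|^q)^{1/q}$. An error requires $|\langle\theta,n_i\rangle|\ge q$, so $\xi_i\le(N(n_i)/q)^q$. By Jensen's inequality, $\mathbb EN(n_i)\le\sqrt q$.

To bound the Lipschitz constant of $N$, write $\theta=(q/\lambda)\mu/\gamma+\sqrt{1-q^2/\lambda^2}\,\omega$. Under $P_0$, the vector $\omega$ is uniform on the unit sphere of $\mu^\perp$. So for unit $v$ and $p\ge2$, the $L^p(P_0)$ norm of $\langle\omega,v\rangle$ is at most $\sqrt{p/(d-1)}$. Take $p=q+B$ and use $dP_{i-1}/dP_0\le e^B$ to get

$$N(v)\le\frac q\lambda+e\sqrt{\frac{q+B}{d-1}}=(1+o(1))\frac q\lambda.$$

The last step uses $q\to\infty$, $d\ge\lambda^2$ and $B/d=O(\lambda^{-2})$. By Gaussian concentration, with conditional probability at least $1-m^{-2}$,

$$N(n_i)\le\sqrt q+(2+o(1))\,q\sqrt{\log m}/\lambda\le q/2.$$

Thus $\xi_i\le2^{-q}$ except with probability $m^{-2}$. This bound also holds eventually in the case $\xi_i=\epsilon$.

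It follows that $\mathbb E\sum_i\xi_i^2\le2^{-q}\kappa u+1/m=o(\kappa)$. Chebyshev's inequality for the martingale $\sum_i(\xi_i-\epsilon)$ gives $\sum_i\xi_i=\kappa u+o_P(\kappa)$. Since $\max_i\xi_i\to0$ in probability,

$$-\sum_i\log(1-\xi_i)=\kappa u+o_P(\kappa).$$

With probability tending to one this is less than $B$. On that event, induction shows that $Z_i=\prod_{l\le i}(1-\xi_l)\ge e^{-B}$ for all $i\le m$. The lemma follows. ∎

**The prior density.** The density of $\langle\theta,\nu\rangle$ at $q$ is proportional to $(1-q^2/\lambda^2)^{(d-3)/2}$. Changing variables gives, on the support of $f$ and with $q=q(u)$,

$$\frac{d\log f}{d\log u}=\frac{q\bar\Phi(q)}{\phi(q)}\Big(\frac{d-3}{\lambda^2-q^2}-1\Big).$$

By (3), this equals $\kappa-1+o(\kappa)$ uniformly on compact sets. Hence, on such sets,

$$f(u)/f(1)=u^{\kappa-1}e^{o(\kappa)}.\tag{16}$$

Eventually the same derivative is at least $\kappa/2-1$ for $u\le1$, and at most $2\kappa$ for $1\le u\le m/(2\kappa)$. The point $m/(2\kappa)$ is the prior median of $U$. The prior CDF is therefore at most $2f(1)u^{\kappa/2}$ for $u\le1$, and at most $6f(1)u^{3\kappa}$ for all $u\ge1$. Integrating by parts gives, for $A\ge20$,

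$$\mathbb E\int_{u\notin[1/A,A]}W\le2A^{-\kappa/2}+6\int_A^\infty\kappa u^{3\kappa}e^{-\kappa u}\,du\le14A^{-\kappa/2}.\tag{17}$$

**Completing the proof.** Suppose first that $\kappa\to\kappa_0$. By Lemma 4 and (16), $W(u)\to u^{\kappa_0-1}e^{-\kappa_0u}$ in probability, and $W$ is uniformly bounded on compact sets. Bounded convergence and (17) give

$$\mathbb E\int\big|W(u)-u^{\kappa_0-1}e^{-\kappa_0u}\big|\,du\to0.$$

Normalizing yields the Gamma limit for $mL(\hat h)=\kappa U$.

Now suppose $\kappa\to\infty$, and fix $\eta>0$. Define $\zeta>0$ by $\sup_{|u-1|>\eta}(\log u-u)=-1-3\zeta$. By (16), and by (17) with $A$ large, eventually

$$\mathbb E\int_{|u-1|>\eta}W\le e^{-\kappa(1+2\zeta)}.$$

Choose a fixed interval around $1$ on which $\log u-u>-1-\zeta/2$. By Lemma 4, (16) and Fubini's theorem, $W\ge e^{-\kappa(1+\zeta)}$ on at least half of this interval, with probability tending to one. Markov's inequality now shows that the normalized mass of $\{|u-1|>\eta\}$ tends to zero in probability. ∎

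### A.3 Proof of Theorem 3

**Theorem 6.** Consider a bias-free, fully connected ReLU network with scalar output and all hidden widths at least $2$. Let its weights be independent centered Gaussians, with one positive variance per layer, and let $T=\infty$. For each $\delta\in(0,1)$ there is $C=C(\delta)$ such that, if $\gamma^2m\ge C$ and $\gamma^2d\ge C\log m$, then for every $\mu$ of norm $\gamma$,

$$\Pr\Big[\text{the search succeeds and }L(\hat h)\ge\frac c{\gamma^2m}\Big]\ge1-\delta.$$

Here $c>0$ depends only on $\delta$ and the list of hidden widths. With one hidden layer and $m\ge\gamma^{-3}$, it depends only on $\delta$.

*Proof.* It suffices to show that (5) implies $p(S)\ge e^{-MH_0}$ for a constant $M$. Indeed, except with probability $2\delta/3$, the search then stops within $e^{M'H_0}$ draws, for some $M'=M'(M,\delta)\ge1$. The prior is rotation invariant. Theorem 4(b), applied with this budget and with $\delta/3$, gives the claim, because $R$ is decreasing on $[H_0,\infty)$ and $R(M'H_0)\ge1/(M'\gamma^2m)$.

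By homogeneity we may take all variances to be $1$.

**Any fixed depth.** Write the network as $F(Wx)$, where $W\in\mathbb R^{n_1\times d}$ is the first layer and $F$ is positively homogeneous. One setting of the later weights gives $F(\xi)=(\xi_1)_+-(\xi_2)_+$. With $v=e_1-e_2$, this setting satisfies

$$yF(yv+\xi)\ge1/2\qquad\text{for }y=\pm1,\ \|\xi\|_\infty\le1/2.$$

By compactness, the left side stays positive for all later weights in a neighborhood of this setting. The neighborhood has a probability $\eta>0$ that depends only on the hidden widths.

Let $W_0=4av\mu^\top/\gamma^2$, with $a$ as in Lemma 2. By (5), $W_0x_i=y_is_iv$ with $s_i\ge2a$. So for later weights in the neighborhood, the network interpolates whenever $\|(W-W_0)x_i\|_\infty<a$ for all $i$. Lemma 2, applied to these $n_1m$ slabs, gives $p(S)\ge\eta e^{-(288+2n_1)H_0}$.

**One hidden layer of any width.** Write the network as $\sum_lv_l\langle w_l,x\rangle_+$, and normalize $\|v\|=1$. Consider the event

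$$\sum_{l:\,v_l>0}v_l^2\in[\tfrac14,\tfrac34],\qquad\Big|\sum_lv_l\Big|\le2.$$

Its probability is positive at every width at least $2$, and has a positive limit as the width grows. It is therefore at least an absolute constant $\eta>0$. Fix such a $v$.

Shift each $w_l$ by $2sv_l\mu/\gamma^2$, where $s=24(1+\sqrt{2\log(2m)})$. The signed output on example $i$ becomes

$$\sum_l\alpha_l(\xi_l+\alpha_ls_i)_+,$$

where $\alpha_l=y_iv_l$, $s_i\ge s$, and the $\xi_l$ are i.i.d. $\mathcal N(0,\|x_i\|^2)$.

The function $\psi(r)=\mathbb E(\xi_l+r)_+$ is increasing and convex, with $\psi'(0)=1/2$ and $\psi(0)\le3/2$. The signed output thus has mean at least $s/8-3$. It is a $3$-Lipschitz function of a standard Gaussian vector, so it is nonpositive with probability at most $1/(2m)$. The shifted network therefore interpolates with probability at least $1/2$.

The shift has squared norm $4s^2/\gamma^2$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives $p(S)\ge(\eta/4)e^{-4s^2/\gamma^2}$. When $m\ge\gamma^{-3}$ we have $\log m\le3\log(\gamma^2m)$, so this is at least $e^{-MH_0}$ for an absolute constant $M$. ∎
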